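# Acceleration of the Proximal Point Algorithm Beyond Convexity and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a lower semicontinuous prox-convex function attaining its minimum on an arbitrary closed set can be minimized at the rate $O(1/N^2)$ with $N$ evaluations of its proximity operator. It suffices to take two proximal steps after each extrapolation. For deterministic proximal methods in unrestricted dimension, this order is optimal for every prox-convex value $\alpha\in\,]1/2,3/2[$. For $\alpha\notin[1/2,3/2]$, the standard proximal point algorithm already converges linearly. When $\alpha=1$, the best constant in front of $1/N^2$ lies asymptotically between $6/5$ and $8/3$, against $1$ in the convex case.

**Keywords:** Proximal point algorithms, Inertial methods, Prox-convexity, Oracle complexity, Lower bounds.

## 1 Introduction

This paper asks how fast a prox-convex function can be minimized by *any* method built on its proximity operator, and whether the absence of convexity has a cost.

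Prox-convexity on a closed set $K$ was introduced by Grad and Lara [7], who extended the proximal point algorithm to this class. Splitting variants are studied in [3]. Grad, Lara and Marcavillaca [8] added the relaxed and inertial steps of Attouch and Cabot [1]. They obtained the rate $O(1/N)$ for the function values, and left the adaptation of the finer analysis of [1] for later work. We know of no better rate for this class. For convex functions, Güler's method [10] has error at most $R^2/(N+1)^2$, where $R$ is the initial distance to the solutions [2], and it is exactly optimal [12].

The obstacle to acceleration is feasibility. Prox-convexity constrains the proximity operator only at points of $K$, and extrapolation leaves $K$. In [8] this is avoided by taking $K$ to be a linear subspace. In that case, however, the proximity operator is nonexpansive on the whole subspace, which forces a lower semicontinuous function to be convex there [4, 17]. Nonconvex problems therefore require other sets. Nor does acceleration automatically survive a weakening of the proximal step: it fails for the weak proximal oracles studied by Garber [6].

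Let $\mathcal E_\alpha(N)$ be the best error, relative to $R^2$, that a deterministic method can guarantee in all dimensions with $N$ proximal evaluations. The guarantee is taken over solvable, lower semicontinuous problems with prox-convex value $\alpha$ on closed sets (Definition 2.2). We prove the following.

* For every $\alpha>0$ and $N\ge2$, one has $\mathcal E_\alpha(N)\le \frac{8\alpha}{2\alpha+1}(N+1)^{-2}$.
* The order $N^{-2}$ is optimal if $|\alpha-1|<1/2$, while $\mathcal E_\alpha(N)$ decays at least geometrically if $|\alpha-1|>1/2$.
* One has $6/5-o(1)\le N^2\mathcal E_1(N)\le 8/3$. Hence no deterministic proximal method retains the convex guarantee.

The upper bound combines a new inequality for two consecutive proximal steps with the acceleration mechanism of Nesterov [15], Güler [10], and Monteiro and Svaiter [13]. The lower bounds use resisting oracles and maxima of shifted coordinates, as in [14], and smoothing, as in [11]. Their new ingredient is the construction of the nonconvex feasible sets.

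Section 2 collects definitions and auxiliary results. The algorithm is stated and analyzed in Section 3, the lower bounds are proved in Section 4, and Section 5 lists what remains open.

## 2 Preliminaries and Basic Definitions

We work in $\mathbb R^n$ with the Euclidean norm. The indicator function of a set $K$ is $\delta_K$, and the distance to a set $S$ is $d_S$. For a proper function $h:\mathbb R^n\to\overline{\mathbb R}$ we write
$$\operatorname{Prox}_h(K,y):=\arg\min_{x\in K}\Big\{h(x)+\tfrac12\|x-y\|^2\Big\}.$$
We omit $K$ when $K=\mathbb R^n$, and we identify singletons with their elements.

**Definition 2.1.** ([7]) *Let $K$ be closed and $h$ proper, with $K\cap\operatorname{dom}h\ne\emptyset$. Then $h$ is prox-convex on $K$ with value $\alpha>0$ if, for every $w\in K$, the set $\operatorname{Prox}_h(K,w)$ is nonempty and each of its elements $z$ satisfies*
$$h(z)-h(x)\le\alpha\langle w-z,z-x\rangle,\quad\forall\,x\in K.\tag{2.1}$$

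We denote by $\Phi_\alpha$ the class of such pairs $(h,K)$ for which $h$ is lower semicontinuous and $S:=\arg\min_Kh$ is nonempty, and we put $h^*:=\min_Kh$. For these pairs $\operatorname{Prox}_h(K,y)$ is nonempty for every $y\in\mathbb R^n$, by coercivity. It is a singleton if $y\in K$ [7, Proposition 3.3], but it need not be one otherwise.

**Definition 2.2.** *A proximal method with $N$ calls is given $\alpha$ and $x^0\in K$. It chooses queries $y^1,\dots,y^N\in\mathbb R^n$ and an output $\hat x$, each as a deterministic function of the information received so far. The answer to a query $y$ is an arbitrary $w\in\operatorname{Prox}_h(K,y)$, together with $h(w)$. We let $\mathcal E_\alpha(N)$ be the infimum of the numbers $c\geq 0$ for which some such method guarantees*
$$(h+\delta_K)(\hat x)-h^*\le c\,d_S(x^0)^2$$
*for all $n$, all $(h,K)\in\Phi_\alpha$, all $x^0\in K$ and all admissible answers.*

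Let $g:\mathbb R^n\to\mathbb R$ be convex and have a minimizer. The *$g$-orbit* of $p^0$ is the sequence $p^{j+1}=\operatorname{Prox}_g(p^j)$. It converges to a minimizer of $g$ [16]. Since $p^j-p^{j+1}\in\partial g(p^{j+1})$, we have
$$g(p^j)-g(p^{j+1})\ge\|p^j-p^{j+1}\|^2,\tag{2.2}$$
$$\|p^{j+1}-x\|\le\|p^j-x\|\quad\text{whenever }g(x)\le g(p^{j+1}).\tag{2.3}$$
A set $K$ is *$g$-invariant* if $\operatorname{Prox}_g(K)\subseteq K$. Unions, intersections and closures of $g$-invariant sets are $g$-invariant.

The first of our three auxiliary results is immediate from the definitions.

**Lemma 2.1.** *Let $h'\ge h$ and $K'\subseteq K$. If $w\in\operatorname{Prox}_h(K,y)\cap K'$ and $h'(w)=h(w)$, then $w\in\operatorname{Prox}_{h'}(K',y)$.*

**Lemma 2.2.** *Let $g:\mathbb R^n\to\mathbb R$ be convex, let $K$ be nonempty, closed and $g$-invariant, and let $\alpha>0$. Suppose that*
$$\|x-p\|>2|\alpha-1|\,\|y-p\|\tag{2.4}$$
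*whenever $y\in K$, $p=\operatorname{Prox}_g(y)$ and $x\in K\setminus\{p\}$, which is automatic for $\alpha=1$. Then $\alpha g$ is prox-convex on $K$ with value $\alpha$.*

*Proof.* For such $y,p,x$, the inclusion $y-p\in\partial g(p)$ gives
$$\alpha g(x)+\tfrac12\|x-y\|^2-\alpha g(p)-\tfrac12\|p-y\|^2\ge(\alpha-1)\langle y-p,x-p\rangle+\tfrac12\|x-p\|^2>0.$$
Thus $\operatorname{Prox}_{\alpha g}(K,y)=p$, and (2.1) is the subgradient inequality. □

**Lemma 2.3.** *Let $V_1,\dots,V_m$ be mutually orthogonal subspaces, and let each convex function $\varphi_i:\mathbb R^n\to\mathbb R$ depend only on the component in $V_i$. Put $g:=\max\{0,\varphi_1,\dots,\varphi_m\}$ and $p:=\operatorname{Prox}_g(x)$. Then:*

(a) *The component of $x-p$ in $V_i$ is $\mu_i\xi_i$, where $\xi_i\in\partial\varphi_i(p)$, $\mu_i\in[0,1]$, and $\mu_i=0$ unless $\varphi_i(p)=g(p)$. In particular, $\varphi_i(p)\le\varphi_i(x)$.*

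(b) *Every set $\{\varphi_i\ge\varphi_j\}$ is $g$-invariant.*

*Proof.* Part (a) follows from the formula for the subdifferential of a maximum. For (b), let $\varphi_i(x)\ge\varphi_j(x)$. If $\varphi_i(p)=g(p)$, there is nothing to prove. Otherwise $\varphi_i(p)=\varphi_i(x)\ge\varphi_j(x)\ge\varphi_j(p)$. □

## 3 An Inertial Algorithm with Two Proximal Steps

Given $(h,K)\in\Phi_\alpha$, we consider the problem
$$\min_{x\in K}h(x).\tag{P}$$
No convexity or connectedness is required of $K$. Put $\rho_\alpha:=\max\{2,2\alpha+1\}$, $t_0:=0$ and $t_k:=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Then $t_k^2=t_{k-1}^2+t_k$ and $t_k\ge(k+1)/2$ for $k\ge1$.

---

**Algorithm 1**

**Step 0.** Choose $x^0\in\mathbb R^n$ and $\rho\in\,]0,\rho_\alpha]$. Set $z^0=v^0=x^0$ and $k=1$.

**Step 1.** Extrapolate:
$$y^k=z^{k-1}+\frac1{t_k}(v^{k-1}-z^{k-1}).\tag{3.1}$$

**Step 2.** Take any $w^k\in\operatorname{Prox}_h(K,y^k)$, and compute $z^k=\operatorname{Prox}_h(K,w^k)$.

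**Step 3.** Update
$$v^k=v^{k-1}-\rho\,t_k(w^k-z^k),\tag{3.2}$$
increase $k$ by one, and return to Step 1.

---

**Remark 3.1.** The algorithm uses neither function values nor projections onto $K$. The choice $\rho=2$ is always admissible, so $\alpha$ need not be known.

The usual inertial scheme, with one proximal step and large inertia, can fail even on a convex set.

**Example 3.1.** Let $K$ be the closed unit disc in $\mathbb C=\mathbb R^2$ and $\omega:=\exp(2\pi \mathrm i/7)$. Put $h(0)=0$, $h(\omega^j)=3/4$ for all $j$, and $h=4$ elsewhere. Then $\operatorname{Prox}_h(K,\cdot)\equiv0$ on $K$, and $(h,K)\in\Phi_{3/4}$.

For $\theta\in[5/6,1]$, the point $y=1+\theta(1-\omega^{-1})$ has norm less than $2$ and argument in $]\pi/7,2\pi/7[$, and $\langle y,\omega\rangle>5/4$. Hence $\operatorname{Prox}_h(K,y)=\omega$. By symmetry, the iteration
$$x^{k+1}=\operatorname{Prox}_h\big(K,x^k+\theta_k(x^k-x^{k-1})\big),\qquad \theta_k\in[5/6,1],$$
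started from $x^{-1}=\omega^{-1}$ and $x^0=1$, produces the nonoptimal cycle $x^k=\omega^k$.

### 3.1 Convergence analysis

A proximal step from an infeasible point need not produce a subgradient, whereas the next step always does. The key fact is that this subgradient is correlated with the total displacement, however far from $K$ one started.

**Proposition 3.1.** *Let $(h,K)\in\Phi_\alpha$, $y\in\mathbb R^n$, $w\in\operatorname{Prox}_h(K,y)$, $z=\operatorname{Prox}_h(K,w)$ and $s:=w-z$. Then*
$$\langle s,y-z\rangle\ge\frac{\rho_\alpha}{2}\|s\|^2.\tag{3.3}$$

*Proof.* Since $z\in K$ competes with $w$ in the first proximal problem,
$$h(w)-h(z)\le\tfrac12\|y-z\|^2-\tfrac12\|y-w\|^2=\langle s,y-z\rangle-\tfrac12\|s\|^2.$$
Since $w$ competes with $z$ in the second one, $h(w)-h(z)\ge\frac12\|s\|^2$. Finally, (2.1) with $x=w$ gives $h(w)-h(z)\ge\alpha\|s\|^2$. These three inequalities yield (3.3). □

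**Remark 3.2.** For $0<\rho\le\rho_\alpha$, relation (3.3) implies $\|\rho s+z-y\|\le\|z-y\|$. This is the relative error criterion of [13], with tolerance one, for the closed convex hull of $(h+\delta_K)/\alpha$. Proposition 3.1 thus places Algorithm 1 in the framework of [13]. The next proof is the standard energy argument, included for completeness.

**Theorem 3.1.** *Let $(h,K)\in\Phi_\alpha$ and let $\{z^k\}_k$ be generated by Algorithm 1. Then, for every $k\ge1$, we have $z^k\in K$ and*
$$h(z^k)-h^*\le\frac{\alpha\,d_S(x^0)^2}{2\rho\,t_k^2}\le\frac{2\alpha\,d_S(x^0)^2}{\rho\,(k+1)^2}.\tag{3.4}$$
*Every cluster point of $\{z^k\}_k$ solves* (P), *and*
$$\mathcal E_\alpha(N)\le\frac{8\alpha}{\rho_\alpha(N+1)^2},\quad\forall\,N\ge2.\tag{3.5}$$

*Proof.* Fix $x^*\in S$. Put $s^k:=w^k-z^k$ and $\eta_k:=(h(z^k)-h^*)/\alpha$ for $k\geq1$, and $\eta_0:=0$.

Apply (2.1) to the pair $(w^k,z^k)$, once with $x=x^*$ and weight $t_k$, and once with $x=z^{k-1}$ and weight $t_{k-1}^2$. The second inequality is omitted when $k=1$. Since $t_k^2y^k=t_{k-1}^2z^{k-1}+t_kv^{k-1}$, we obtain from (3.3) and (3.2) that
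$$\begin{aligned}t_k^2\eta_k-t_{k-1}^2\eta_{k-1}&\le t_k^2\langle s^k,z^k-y^k\rangle+t_k\langle s^k,v^{k-1}-x^*\rangle\\&\le-\frac\rho2t_k^2\|s^k\|^2+t_k\langle s^k,v^{k-1}-x^*\rangle\\&=\frac1{2\rho}\big(\|v^{k-1}-x^*\|^2-\|v^k-x^*\|^2\big).\end{aligned}$$
Summation gives (3.4), and lower semicontinuity gives the assertion on cluster points. For (3.5), take $\rho=\rho_\alpha$ and $k=\lfloor N/2\rfloor$. □

The next result shows that the constant in (3.4) is exact for $\alpha=1$. The underlying convex function is in the spirit of the worst-case instances of [5, 12].

**Proposition 3.2.** *For every $k\ge1$ there are $(h,K)\in\Phi_1$ in $\mathbb R^k$ and a run of Algorithm 1 with $\rho=3$, from a point $x^0$ not required to lie in $K$, such that $h(z^k)-h^*=d_S(x^0)^2/(6t_k^2)>0$.*

*Proof.* Let $e_1,\dots,e_k$ be the canonical basis. Set
$$b_1:=1,\qquad\sigma_i:=\sqrt{b_i/(3t_i)},\qquad b_{i+1}:=b_i-\tfrac32\sigma_i^2=b_i\Big(1-\frac1{2t_i}\Big),$$
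and let $\varphi_i:=b_i+\sigma_i\langle e_i,\cdot\rangle$ and $h:=\max\{0,\varphi_1,\dots,\varphi_k\}$. Starting from $x^0=0$, define $y^i,v^i$ by (3.1)–(3.2), with
$$w^i:=y^i-\tfrac12\sigma_ie_i,\qquad z^i:=y^i-\tfrac32\sigma_ie_i.$$
Then $y^i\in\operatorname{span}\{e_j:j<i\}$, and $\varphi_j(v^i)=0$ for $j\le i$. By induction,
$$\varphi_j(y^i)=\Big(1-\frac1{t_i}\Big)\varphi_j(z^{i-1})\le b_i-3\sigma_i^2\ \ (j<i),\qquad h(z^i)=\varphi_i(z^i)=b_{i+1}.\tag{3.6}$$
In particular, $z^i=\operatorname{Prox}_h(w^i)$. Let $K$ consist of the minimizer $v^k$ and the closures of the $h$-orbits of $w^1,\dots,w^k$. By Lemma 2.2, $(h,K)\in\Phi_1$.

We check that $w^i\in\operatorname{Prox}_h(K,y^i)$. With $c^i:=y^i-\sigma_ie_i$, the inequality $h\ge\varphi_i$ gives
$$h(x)+\tfrac12\|x-y^i\|^2\ge b_i-\tfrac12\sigma_i^2+\tfrac12\|x-c^i\|^2,$$
with equality at $w^i$. So it suffices to show that $\|x-c^i\|\ge\sigma_i/2$ on $K$.

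At $v^k$, and along the orbits of $z^i$ and of $w^j$ with $j>i$, we have $\varphi_i\le b_{i+1}=\varphi_i(c^i)-\sigma_i^2/2$. This gives the required distance.

Along the orbits of $w^j$ with $j<i$, Lemma 2.3(b) gives $\varphi_i-\varphi_{i-1}\le0$, while $(\varphi_i-\varphi_{i-1})(c^i)\ge2\sigma_i^2$ by (3.6). Since $\sigma_{i-1}^2/\sigma_i^2=(b_{i-1}/b_i)(t_i/t_{i-1})\le4$, the distance is at least $2\sigma_i/\sqrt5>\sigma_i/2$.

The sequences therefore form a run of Algorithm 1. Finally, $v^k$ is the point of $\{h=0\}$ nearest to the origin, so
$$d_S(0)^2=\sum_{i=1}^k3t_ib_i=\sum_{i=1}^k6\big(t_i^2b_{i+1}-t_{i-1}^2b_i\big)=6t_k^2\,h(z^k).\qquad\square$$

### 3.2 Sufficient conditions for linear convergence

When the prox-convex value is far from one, no inertia is needed.

**Theorem 3.2.** *Let $(h,K)\in\Phi_\alpha$ with $|\alpha-1|>1/2$. Put $q:=2\alpha$ if $\alpha<1/2$, and $q:=2/(2\alpha-1)$ if $\alpha>3/2$, so that $q<1$. If $x^0\in K$ and $x^{j+1}=\operatorname{Prox}_h(K,x^j)$, then*
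$$h(x^N)-h^*\le\alpha\,q^{N-1}d_S(x^0)^2,\quad\forall\,N\ge1.$$
*In particular, $\mathcal E_\alpha(N)\le\alpha q^{N-1}$.*

*Proof.* Let $s^j:=x^{j-1}-x^j$. Proposition 3.1 with $y=x^{j-1}$ yields
$$(\alpha-\tfrac12)\|s^{j+1}\|^2\le\langle s^j,s^{j+1}\rangle.$$
The definition of $x^{j+1}$ and (2.1) yield
$$\tfrac12\|s^{j+1}\|^2\le h(x^j)-h(x^{j+1})\le\alpha\langle s^j,s^{j+1}\rangle.$$
Thus $\|s^{j+1}\|\le q\|s^j\|$ in both cases.

For $x^*\in S$, relation (2.1) gives $0\le h(x^j)-h^*\le\alpha\langle s^j,x^j-x^*\rangle$. Hence $\|x^j-x^*\|^2+\|s^j\|^2\le\|x^{j-1}-x^*\|^2$, so both $\|s^1\|$ and $\|x^N-x^*\|$ are at most $\|x^0-x^*\|$. The assertion follows from $h(x^N)-h^*\le\alpha\|s^N\|\|x^N-x^*\|$. □

In fixed dimension, Proposition 3.1 also makes the classical center of gravity method available, although $K$ is not convex.

**Proposition 3.3.** *Let $(h,K)\in\Phi_\alpha$ in $\mathbb R^n$, and let $R>0$ with $R\ge d_S(x^0)$ be known. Then $2k$ calls suffice to find $z\in K$ with $h(z)-h^*\le R^2(1-1/\mathrm e)^{2k/n}$.*

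*Proof.* Let $B_0$ be the closed ball with center $x^0$ and radius $R$, and fix $x^*\in S\cap B_0$. Let $y^j$ be the centroid of $B_{j-1}$, and obtain $z^j,s^j$ from it as in Proposition 3.1. If $s^j=0$, then $z^j\in S$. Otherwise put $B_j:=\{x\in B_{j-1}:\langle s^j,x-y^j\rangle\le0\}$.

By Grünbaum's theorem [9], a cut through the centroid retains at most the fraction $1-1/\mathrm e$ of the volume. So if $(1-1/\mathrm e)^{k/n}<\varepsilon\le1$, some $\xi\in x^*+\varepsilon(B_0-x^*)$ is removed at a step $j\le k$. By (2.1) and (3.3),
$$h(z^j)-h^*\le\alpha\Big(\langle s^j,\xi-x^*\rangle-\frac{\rho_\alpha}2\|s^j\|^2\Big)\le\frac{\alpha\|\xi-x^*\|^2}{2\rho_\alpha}\le\varepsilon^2R^2.$$
Return the best $z^j$, and let $\varepsilon$ decrease to $(1-1/\mathrm e)^{k/n}$. □

## 4 Lower Complexity Bounds

In both proofs below we fix a method, start it at $x^0=0$, and construct the problem while answering its queries. All answers remain valid for the final problem, so they describe an admissible run of the method on it.

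### 4.1 Optimality of the order

For $\alpha\neq1$, the class $\Phi_\alpha$ does not contain all convex problems, so the convex lower bounds do not apply. We restrict a smooth convex function to finitely many well-separated orbits.

**Theorem 4.1.** *For every $\alpha\in\,]1/2,3/2[$ there is $c_\alpha>0$ such that $\mathcal E_\alpha(N)\ge c_\alpha(N+1)^{-2}$ for all $N\ge1$.*

*Proof.* Choose $\gamma>0$ with $(1+1/\gamma)^{-2}>2|\alpha-1|$. Put $L:=2\gamma+4$, $b_i:=L(2N+3-i)$ and $n:=3N+2$.

*Construction.* After the query $y^k$, choose orthonormal vectors $e_k,f_k$ orthogonal to $y^1,\dots,y^k$ and to all earlier $e_i,f_i$. After the output $\hat x$, choose a unit vector $e_{N+1}$ orthogonal to all these vectors and to $\hat x$. Let
$$G_k:=\max\Big\{0,\max_{i\le k}\big(b_i+\langle e_i,\cdot\rangle\big)\Big\},\qquad g_k(x):=\min_p\Big\{G_k(p)+\frac1{2\gamma}\|p-x\|^2\Big\},$$
and $g:=g_{N+1}$. Each $g_k$ is convex and $1$-Lipschitz, has a $(1/\gamma)$-Lipschitz gradient and minimum value $0$, and satisfies $G_k-\gamma/2\le g_k\le G_k$ and $g_k\le g$. Put
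$$c^k:=\operatorname{Prox}_{\alpha g_k}(y^k),\qquad u^k:=c^k+f_k,\qquad u^0:=0.$$
Let $h:=\alpha g$, and let $K$ be the union of the closures of the $g$-orbits of $u^0,\dots,u^N$.

*Prox-convexity.* We verify (2.4). Let $y\in K$, $p=\operatorname{Prox}_g(y)$ and $s:=y-p=\nabla g(p)$. We may assume that $s\ne0$, so that $y$ is not the limit of an orbit.

Orbits move only in the directions $e_i$. For $j<k$, the functional $\langle f_k,\cdot\rangle$ therefore equals $0$ on the $j$th orbit and $1$ on the $k$th. Hence $\|x-p\|\ge1\ge\|s\|$ if $x$ belongs to the closure of another orbit.

If $x$ precedes $p$ in the same orbit, then $\|x-p\|\ge\|s\|$ by (2.3). If $x$ follows $p$ or is the limit, let $p':=\operatorname{Prox}_g(p)$. Since $p-p'=\nabla g(p')$, we have $\|s\|\le(1+1/\gamma)\|p-p'\|$. By (2.2),
$$\|s\|\,\|x-p\|\ge g(p)-g(x)\ge\|p-p'\|^2\ge(1+1/\gamma)^{-2}\|s\|^2.$$
Thus (2.4) holds in all cases. Since $K$ contains minimizers of $g$, Lemma 2.2 gives $(h,K)\in\Phi_\alpha$, with $h^*=0$.

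*The answers.* Put $\ell_k:=b_{k+1}+\gamma+1$. Let $Q_k$ be the finite set of points of the $g_k$-orbits of $u^0,\dots,u^k$ at which $g_k\ge\ell_k$. Since $\|c^k-y^k\|\le\alpha<3/2$, we have $\langle e_k,u^j\rangle\ge-3/2$ for $j\le k$. Consequently,
$$g_k(u^j)\ge b_k-\tfrac32-\tfrac\gamma2\ge\ell_k+1\quad(j\le k),\qquad g_k(c^k)=g_k(u^k).\tag{4.1}$$
We answer $y^k$ with a minimizer $w$ of $\alpha g_k+\frac12\|\cdot-y^k\|^2$ over $Q_k$, and with the value $\alpha g_k(w)$. This uses only data available at time $k$.

To see that this answer is valid, let $H_k:=\{e_{k+1},\dots,e_{N+1}\}^\perp$. We claim that
$$x\in H_k,\quad g_k(x)\ge\ell_k-1\quad\Longrightarrow\quad g(x)=g_k(x).\tag{4.2}$$
Indeed, the point $p$ attaining $g_k(x)$ lies in $H_k$ and within distance $\gamma$ of $x$. So $G_k(p)\ge b_{k+1}$, and hence $G_{N+1}(p)=G_k(p)$.

By (4.1), (4.2) and Lemma 2.1, we have $c^k=\operatorname{Prox}_{\alpha g}(y^k)$. A step of a $g_k$-orbit preserves $H_k$ and lowers $g_k$ by at most $1$. For the same reason, the $g$-orbit and the $g_k$-orbit of each $u^j$ with $j\le k$ coincide, values included, up to and including the first point with value below $\ell_k$. Therefore $Q_k$ is exactly the part of these $g$-orbits where $g\ge\ell_k$, and $g=g_k$ on $Q_k$.

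Every $x\in K\setminus Q_k$ satisfies $\|x-c^k\|\ge1$. For the orbits of index $j>k$ this follows by testing with $f_j$. For the others it follows from $g(x)<\ell_k\le g(c^k)-1$. The function $F:=h+\frac12\|\cdot-y^k\|^2$ is $1$-strongly convex and minimized at $c^k$, so for such $x$,
$$F(x)\ge F(c^k)+\tfrac12=F(u^k).$$
As $u^k\in Q_k$, the answer $w$ minimizes $F$ over $K$.

*The error.* We have $h(\hat x)\ge\alpha(b_{N+1}-\gamma/2)\ge\alpha L(N+1)$. The point $x^*:=-\sum_ib_ie_i$ minimizes $g$. By (2.3), the orbit of $0$ converges to a point of $S$ of norm at most $2\|x^*\|$. Thus $d_S(0)^2\le16L^2(N+1)^3$, and the theorem holds with $c_\alpha=\alpha/(16L)$. □

### 4.2 Separation from the convex case

In the convex worst case, every call reveals one new direction of descent. We now remove parts of the feasible set so that revealing such a direction takes two calls.

**Theorem 4.2.** *One has*
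$$\frac65\le\liminf_{N\to\infty}N^2\mathcal E_1(N)\le\limsup_{N\to\infty}N^2\mathcal E_1(N)\le\frac83.$$

The upper bound is (3.5). For the lower bound, define on $\mathbb R^2$
$$\psi(a,\tau):=\max\{a,\ a+\tfrac23\tau-1\},\qquad U:=\{(a,\tau):(-a-1)_+^2+\tau^2<\tfrac94\},$$
where $r_+:=\max\{r,0\}$. Thus $U$ is the open $3/2$-neighborhood of the ray $[-1,+\infty[\,\times\{0\}$. The function $\psi$ is convex and $\sqrt{3/2}$-Lipschitz, and $\psi(a,\tau)=a>-5/2$ on $U$. Moreover,
$$\psi\big(\lambda(-\mu,\tfrac32)\big)\ge-1,\quad\forall\,\lambda\in\mathbb R,\ \mu\in[0,1].\tag{4.3}$$
To check this, use the first affine piece when $\lambda\le0$ and the second when $\lambda\ge0$.

A *block* consists of a level $b_i>0$, a scale $\sigma_i>0$, and a plane $V_i$ with an orthonormal basis $e_i,f_i$. The planes are mutually orthogonal, and the levels are nonincreasing in $i$. Set
$$\pi_i(x):=\sigma_i^{-1}\big(\langle e_i,x\rangle,\langle f_i,x\rangle\big),\qquad\varphi_i(x):=b_i+\sigma_i^2\psi(\pi_i(x)).$$
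A block is either *free*, in which case $C_i:=\mathbb R^n$, or *guarded*, in which case $i\ge2$ and
$$C_i:=\{\varphi_{i-1}\ge\varphi_i\}\cup\{x:\pi_i(x)\notin U\}.$$
With $m$ blocks we associate
$$h_m:=\max\{0,\varphi_1,\dots,\varphi_m\},\qquad K_m:=C_1\cap\dots\cap C_m.$$

**Lemma 4.1.** *The pair $(h_m,K_m)$ belongs to $\Phi_1$, its minimum value is $0$, $0\in K_m$, and $d_S(0)^2\le\sum_ib_i^2/\sigma_i^2$. Moreover, every $w\in\operatorname{Prox}_{h_m}(K_m,y)$ satisfies*
$$\varphi_m(w)\ge\min\big\{b_m-\tfrac52\sigma_m^2,\ \varphi_m(y)-\tfrac32\sigma_m^2\big\}.\tag{4.4}$$

*Proof.* Let $p=\operatorname{Prox}_{h_m}(x)$. If $\pi_i(p)\in U$, then Lemma 2.3(a) gives $\pi_i(x)=\pi_i(p)+(\mu_i,0)\in U$. So $\{\pi_i\notin U\}$ is $h_m$-invariant. By Lemma 2.3(b), the closed set $K_m$ is invariant as well, and Lemma 2.2 applies.

Since the levels are nonincreasing, $0\in K_m$. All the $\varphi_i$ vanish at $-\sum_i(b_i/\sigma_i)e_i$, which is therefore a feasible minimizer.

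Suppose now that $\varphi_m(w)<b_m-\frac52\sigma_m^2$. Then $\pi_m(w)\notin\overline U$, so small displacements of $w$ along $V_m$ stay in $K_m$. The component of $y-w$ in $V_m$ is thus a subgradient at $w$ of the restriction of $h_m$ to $w+V_m$, and its norm is at most $\sigma_m\sqrt{3/2}$. As $\varphi_m$ is $\sigma_m\sqrt{3/2}$-Lipschitz, (4.4) follows. □

The next lemma provides an answer whose component in the new plane lies on one of the lines in (4.3), along which little descent is possible.

**Lemma 4.2.** *Let block $m+1$ be guarded, with $\sigma_{m+1}=\sigma_m=\sigma$ and $b_{m+1}=b$. Suppose that $y\perp V_{m+1}$ and $\varphi_m(y)<b-\frac72\sigma^2$. Then some $w\in\operatorname{Prox}_{h_{m+1}}(K_{m+1},y)$ satisfies $\pi_{m+1}(w)=(-\mu,\frac32)$ with $\mu\in[0,1]$.*

*Proof.* Let $q$ minimize $F:=h_{m+1}+\frac12\|\cdot-y\|^2$ over $K_{m+1}$. Write $\pi_{m+1}(q)=(-d,\tau)$, and let $\mu$ be the projection of $d$ onto $[0,1]$. Define $w$ by changing only the component of $q$ in $V_{m+1}$, so that $\pi_{m+1}(w)=(-\mu,\frac32)$. Then $w\in K_{m+1}$.

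Since $\varphi_{m+1}(w)=b-\mu\sigma^2$ and $\varphi_{m+1}(q)\ge b-d\sigma^2$, we have
$$\frac2{\sigma^2}\big(F(w)-F(q)\big)\le2(d-1)_++\mu^2-d^2+\tfrac94-\tau^2\le\tfrac94-\tau^2-(d-1)_+^2.\tag{4.5}$$
If $\pi_{m+1}(q)\notin U$, the right-hand side is nonpositive, and $w$ is the required point.

Suppose instead that $\pi_{m+1}(q)\in U$. Then $d<5/2$, and $q\in C_{m+1}$ forces $\varphi_m(q)\ge b-d\sigma^2$. Hence
$$\varphi_m(q)-\varphi_m(y)>(\tfrac72-d)\sigma^2>0.$$
Let $w'$ be obtained from $w$ by replacing its component in $V_m$ with that of $y$. Because $\varphi_m(y)<b_m-\frac52\sigma^2$, we have $\pi_m(y)\notin U$, so $w'\in K_{m+1}$.

This replacement does not increase $h_{m+1}$. By the Lipschitz property of $\varphi_m$, it decreases the squared distance to $y$ by at least $\frac23(\frac72-d)^2\sigma^2$. Together with (4.5), this gives
$$\frac2{\sigma^2}\big(F(w')-F(q)\big)\le\tfrac94-(d-1)_+^2-\tfrac23(\tfrac72-d)^2\le-\tfrac14,$$
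since the middle expression is maximal at $d=2$. This contradicts the choice of $q$. □

*Proof of Theorem 4.2.* Let $N$ be large, $n:=4N$ and $J:=\lceil N^{1/3}\rceil$. We maintain $m$ blocks and a current level $b\le b_m$, subject to the following condition:

**(I)** Every answer $w$ given so far, to a query $y$, belongs to $\operatorname{Prox}_{h_m}(K_m,y)$, was reported with the value $h_m(w)$, and satisfies $\varphi_m(w)\ge b$.

A new block always receives the level $b$ and a plane orthogonal to all previous planes, queries and answers. Adding it preserves (I) by Lemma 2.1, because $\varphi_{m+1}(w)=b\le\varphi_m(w)$ for every past answer $w$.

Initially $b=N^{-2/3}$. The run is divided into *phases* of $J$ *moves*, the last phase possibly being shorter. At the start of a phase we set $\sigma:=b$ and add a free block. All blocks of the phase have scale $\sigma$. A move begins with a query $y$ and is of one of two types.

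*Type A:* $\varphi_m(y)\ge b-\frac72\sigma^2$. We answer with any element of $\operatorname{Prox}_{h_m}(K_m,y)$ and lower $b$ by $5\sigma^2$. By (4.4), condition (I) is preserved.

*Type B:* $\varphi_m(y)<b-\frac72\sigma^2$. We add a guarded block, with $V_{m+1}\perp y$, and answer with the point $w$ of Lemma 4.2. The move also includes the next query $y'$. If the method has no call left, we supply a dummy one.

Write $V_{m+1}=\operatorname{span}\{u,u'\}$, where $u\neq0$ is the component of $w$ in $V_{m+1}$ and $u'\perp u$ is a unit vector. Let $W$ be the span of $u$, the planes $V_1,\dots,V_m$, and all queries and answers up to and including $y$ and $w$. Then $u'\perp W$.

Apply to the new block an orthogonal map that fixes $W$ pointwise and sends $u'$ to a vector orthogonal to both $W$ and $y'$. All answers already given remain valid, with the same values. Now $\pi_{m+1}(y')$ is a multiple of $\pi_{m+1}(w)$, so $\varphi_{m+1}(y')\ge b-\sigma^2$ by (4.3).

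We answer $y'$ with any element of $\operatorname{Prox}_{h_{m+1}}(K_{m+1},y')$ and lower $b$ by $\frac52\sigma^2$. By Lemma 4.2 and (4.4), condition (I) holds again.

*Counting.* Give weight $5$ to each move of type A and weight $5/2$ to each move of type B. Let $D$ be the total weight and $r$ the number of moves of type B. There are at most $N+1$ calls, so $D\le5(N+1-2r)+\frac52r$. Consequently,
$$rD\le r\big(5(N+1)-\tfrac{15}2r\big)\le\tfrac56(N+1)^2.\tag{4.6}$$

A phase of weight $D'$ changes the level from $\sigma$ to $\sigma(1-\sigma D')$, where $\sigma D'\le\varepsilon_N:=5JN^{-2/3}$ and $\varepsilon_N\to0$. The level therefore stays positive, and its reciprocal increases by at most $D'/(1-\varepsilon_N)$. At the end of the run,
$$\frac1b\le N^{2/3}+\frac D{1-\varepsilon_N}=D+o(N).$$

Finally, add one more free block, of scale $b$, whose plane is also orthogonal to $\hat x$. The total number of blocks is $m\le r+N/J+2=r+o(N)$. As $r\le(N+1)/2$, the dimension $4N$ suffices for all the choices above.

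For the resulting problem $(h_m,K_m)$, all answers are valid and $h_m(\hat x)\ge b$. Since $b_i\le\sigma_i$ for every block, Lemma 4.1 gives $d_S(0)^2\le m$. By (4.6),
$$\frac{h_m(\hat x)-\min_{K_m}h_m}{d_S(0)^2}\ge\frac1{(D+o(N))(r+o(N))}\ge\frac{6/5-o(1)}{N^2}.$$
The error terms do not depend on the method, which completes the proof. □

## 5 Conclusions

The accelerated rate of convex proximal minimization extends to solvable, lower semicontinuous prox-convex problems on arbitrary closed sets. For deterministic proximal methods in unrestricted dimension, this rate is optimal when $1/2<\alpha<3/2$, and convergence is linear when $\alpha\notin[1/2,3/2]$. At $\alpha=1$, the loss of convexity multiplies the optimal error asymptotically by a factor between $6/5$ and $8/3$.

Three questions are not settled here. The first is the exact value of this factor, since Proposition 3.2 shows only that the estimate (3.4) for Algorithm 1 is sharp. The second is the order of $\mathcal E_\alpha(N)$ at $\alpha=1/2$ and $\alpha=3/2$, where we have proved only the upper bound. The third is whether the iterates of Algorithm 1 converge, in addition to their values.
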